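\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{palatino}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lup}{\overline{L}}
\newcommand{\Llo}{\underline{L}}
\newcommand{\Flo}{\underline{F}}

\title{A Sum-of-Squares Proof of the Iteration Complexity of the Two-level ADMM
for Security-Constrained AC Optimal Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Gholami, Sun, Zhang, and Sun that their two-level ADMM reaches an $\epsilon$-stationary solution of a smoothed security-constrained AC optimal power flow (SC-ACOPF) problem within $\mathcal{O}(\epsilon^{-4})$ iterations. The proof rests on one identity. After the inner multiplier is eliminated, the augmented Lagrangian equals, up to a constant, the objective plus three squares. The slack and dual updates together shrink one of these squares by a fixed factor and change nothing else. Descent, boundedness from below, and approximate feasibility are all read from this identity. We add no assumption and recover every constant of the original theorem.
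\end{abstract}

\section{Introduction}

In this paper, we revisit the convergence guarantee that \citet{GSZS} established for a two-level alternating direction method of multipliers (ADMM). Their method splits an SC-ACOPF problem into a base case and many contingencies, each with a nonconvex feasible set, and does not need global solutions of the subproblems. Its inner level is a three-block ADMM for a relaxation with slack variables, and its outer level raises the penalty on the slacks. We first describe the existing analyses and the ideas we take from them, and then say what our proof removes.

\subsection{Literature Review}

The augmented Lagrangian was used as a potential function for nonconvex ADMM by \citet{HLR}, \citet{LP}, and \citet{WYZ}. The usual argument bounds the increase caused by the dual update, pays for it with the decrease in the last primal block, and proves separately that the potential is bounded below. \citet{TP} simplified the theory for two blocks with exact minimization by means of the Douglas--Rachford envelope.

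\citet{JLMZ} added a quadratically penalized slack block to problems that lack a smooth unconstrained block. The two-level method is due to \citet{SS21,SS23} and was developed further by \citet{TD}. The result considered here, Theorem~4 of \citet{GSZS}, allows nonconvex constraints in both original blocks and relies on their Theorem~3 for the inner level. Its proof follows the usual argument above, and we know of no simpler one in the literature.

Three earlier observations are especially close to ours. First, \citet[Section~1.2]{WYZ} substitute the multiplier into the augmented Lagrangian of a two-variable quadratic example and find that ADMM becomes a coordinate descent method. We use the same substitution. Second, \citet{SSdd} design a dual update that decreases a regularized augmented Lagrangian, which also controls infeasibility. When the outer multiplier is zero, our potential has the same form as theirs after a rescaling of the slack. Their analysis concerns proximal gradient steps and uses strong convexity and Young's inequality. Third, the expanded form of our potential occurs in \citet[Appendix~A.3]{GSZS} as a lower estimate along the iterates. Our starting point is that this estimate is an equality for every value of the slack, so it can prove descent as well.

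\subsection{Contributions}

We prove Theorems~3 and~4 of \citet{GSZS} without appeal to any earlier result. The argument is simpler in two respects.
\begin{itemize}
\item There is no dual ascent to compensate. The original proof computes the increase in the dual step and offsets it by a strong convexity estimate for the slack step. Here the two steps together multiply one square by a constant less than one.
\item There are no separate estimates for the lower bound or for feasibility. The original proof uses a Lipschitz gradient inequality and a completion of squares for the former, and returns with Young's inequality for the latter. Here both hold because the terms of the same identity are nonnegative.
\end{itemize}
The remaining steps, namely writing down the residuals and counting iterations, are standard and are essentially those of the original proof.

Section~\ref{sec:model} states the model. Section~\ref{sec:admm} presents the algorithm and the two theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the complete proofs.

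\section{The SC-ACOPF Model in Consensus Form}\label{sec:model}

Let $\K$ be a finite nonempty set of contingencies. The base case has variables $x_0$. Contingency $k\in\K$ has variables $x_k$ and a local copy $u_k$ of $x_0$, which \citet{GSZS} call $x_k^{\mathrm{base}}$. Write $x=(x_0,\{x_k,u_k\}_{k\in\K})$ and $X=X_0\times\prod_{k\in\K}X_k$, where $X_0$ and $X_k$ are the closed, possibly nonconvex, feasible sets of $x_0$ and $(x_k,u_k)$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in X}\ F(x):=f_0(x_0)+\sum_{k\in\K}f_k(x_k)
\quad\text{s.t.}\quad r_k(x):=x_0-u_k=0,\quad\forall k\in\K .
\end{equation}
The symbols $r,u,z,y,\lambda$ without a subscript denote vectors stacked over $k\in\K$. All norms are Euclidean.

The only property of the power system that we need is a finite lower bound $\Flo$ for $F$ on $X$. In SC-ACOPF, $F$ is the generation cost plus nonnegative penalties, so we may take
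\[
\Flo=\min\Big\{\sum_{g\in\mathcal{G}}c_g(p_{g0}):\ p_{g0}\in[\underline p_g,\overline p_g],\ \forall g\in\mathcal{G}\Big\},
\]
where $c_g$ is the cost and $[\underline p_g,\overline p_g]$ is the output range of generator $g\in\mathcal{G}$. With this choice, the constants below are exactly those of \citet{GSZS}.

\section{Distributed Optimization by the Two-level ADMM}\label{sec:admm}

\subsection{The Decomposition Algorithm}

For an outer multiplier $\lambda$ and a penalty $\beta$, the inner level works on the relaxation
\begin{equation}\label{eq:relaxation}
\min_{x\in X,\,z}\ F(x)+\langle\lambda,z\rangle+\frac\beta2\|z\|^2
\quad\text{s.t.}\quad r(x)+z=0 .
\end{equation}
Its augmented Lagrangian is
\[
L_\rho(x,z,y):=F(x)+\langle\lambda,z\rangle+\frac\beta2\|z\|^2
+\langle y,r(x)+z\rangle+\frac\rho2\|r(x)+z\|^2 .
\]
Each iteration updates the base case first and the contingencies next. The objective of each subproblem collects the terms of $L_\rho(\cdot,z^t,y^t)$ that involve its block:
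\begin{align*}
\phi_0^t(x_0)&:=f_0(x_0)+\sum_{k\in\K}\Big(\langle y_k^t,x_0\rangle+\frac\rho2\|x_0-u_k^t+z_k^t\|^2\Big),\\
\phi_k^t(x_k,u_k)&:=f_k(x_k)-\langle y_k^t,u_k\rangle+\frac\rho2\|x_0^{t+1}-u_k+z_k^t\|^2 .
\end{align*}
Algorithm~\ref{alg} gives the method. There $B$ is a bounded box and $\Pi_B$ is the projection onto it.

\begin{algorithm}[ht]
\caption{: The two-level ADMM of Gholami, Sun, Zhang, and Sun}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\beta_0,c,\tau>1$ and $\lambda^1\in B$;
\FOR{$j=1,2,\dots$}
\STATE set $\lambda=\lambda^j$, $\beta=\beta_j:=\beta_0c^j$, and $\rho=\tau\beta$;
\STATE choose $x^0\in X$ and $z^0$, and set $y^0=-\lambda-\beta z^0$;
\FOR{$t=0,1,\dots$ until the inner loop is stopped}
\STATE obtain $x_0^{t+1}\in X_0$ from the subproblem $\min_{X_0}\phi_0^t$;
\STATE obtain $(x_k^{t+1},u_k^{t+1})\in X_k$ from the subproblem $\min_{X_k}\phi_k^t$, for each $k\in\K$;
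\STATE with $r^{t+1}:=r(x^{t+1})$, set
\begin{align}
z^{t+1}&=-(\lambda+y^t+\rho r^{t+1})/(\beta+\rho),\label{eq:z}\\
y^{t+1}&=y^t+\rho(r^{t+1}+z^{t+1});\label{eq:y}
\end{align}
\ENDFOR
\STATE set $\lambda^{j+1}=\Pi_B(\lambda+\beta z)$, where $(x,z)$ is the last inner iterate;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Iteration Complexity of the Two-level ADMM}

Let $\partial$ and $\Nc$ be the general subdifferential and the general normal cone \citep[Definitions~8.3 and~6.3]{RW}. We use none of their calculus. For $x\in X$, put
\[
D_0(x,y):=\partial f_0(x_0)+\sum_{k\in\K}y_k+\Nc_{X_0}(x_0),\qquad
D_k(x,y):=\big(\partial f_k(x_k)\times\{-y_k\}\big)+\Nc_{X_k}(x_k,u_k).
\]
The following two definitions and the assumption are those of \citet{GSZS}.

\begin{definition}\label{def:outer}
A point $x\in X$ is \emph{$\epsilon$-stationary for \eqref{eq:problem}} if $\|r_k(x)\|\le\epsilon$ for all $k\in\K$ and, for some $y$, every set $D_i(x,y)$ with $i\in\{0\}\cup\K$ contains a vector of norm at most $\epsilon$.
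\end{definition}

\begin{definition}\label{def:inner}
A pair $(x,z)$ with $x\in X$ is \emph{$\epsilon$-stationary for \eqref{eq:relaxation}} if $\|r_k(x)+z_k\|\le\epsilon$ for all $k\in\K$ and, for $y=-\lambda-\beta z$, every set $D_i(x,y)$ with $i\in\{0\}\cup\K$ contains a vector of norm at most $\epsilon$.
\end{definition}

\begin{assumption}\label{ass}
There is a constant $\gamma>0$ such that, in every inner iteration and for all $k\in\K$, the subproblem solutions are stationary,
\begin{equation}\label{eq:stationary}
\begin{aligned}
0&\in\partial f_0(x_0^{t+1})+\sum_{l\in\K}\big(y_l^t+\rho(x_0^{t+1}-u_l^t+z_l^t)\big)+\Nc_{X_0}(x_0^{t+1}),\\
0&\in\big(\partial f_k(x_k^{t+1})\times\{-y_k^t-\rho(r_k^{t+1}+z_k^t)\}\big)+\Nc_{X_k}(x_k^{t+1},u_k^{t+1}),
\end{aligned}
\end{equation}
and satisfy the descent conditions
\begin{equation}\label{eq:descent}
\phi_0^t(x_0^{t+1})\le\phi_0^t(x_0^t),\qquad
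\phi_k^t(x_k^{t+1},u_k^{t+1})\le\phi_k^t(x_k^t,u_k^t)-\gamma\beta\|u_k^{t+1}-u_k^t\|^2 .
\end{equation}
\end{assumption}

For a given inner loop, define
\[
\Lup(\lambda,\beta):=L_\rho(x^0,z^0,y^0),\qquad
\Llo(\lambda,\beta):=\Flo-\frac{\|\lambda\|^2}{\beta},\qquad
\eta:=\min\Big\{\gamma,\ \frac{\tau+1}{2}-\frac1\tau\Big\}>0 .
\]
Note that $\eta\beta=\min\{\gamma\beta,(\beta+\rho)/2-\beta^2/\rho\}$. Every loop runs at least once, so in iteration counts $\lceil\alpha\rceil$ denotes the least \emph{positive} integer that is at least $\alpha$. We begin with the inner level.

\begin{theorem}[{\citealp[Theorem~3]{GSZS}}]\label{thm:inner}
Let $\epsilon>0$ and let Assumption~\ref{ass} hold. An inner loop of Algorithm~\ref{alg} produces an $\epsilon$-stationary pair for \eqref{eq:relaxation} within
\begin{equation}\label{eq:T}
T:=\left\lceil\frac{2\rho^2|\K|\,\big(\Lup(\lambda,\beta)-\Llo(\lambda,\beta)\big)}{\eta\beta\,\epsilon^2}\right\rceil
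\end{equation}
iterations.
\end{theorem}

Section~\ref{sec:proof-inner} gives the proof. The main theorem concerns the whole algorithm.

\begin{theorem}[{\citealp[Theorem~4]{GSZS}}]\label{thm:outer}
Let $\epsilon>0$, let Assumption~\ref{ass} hold, and stop each inner loop once it produces an $\epsilon$-stationary pair for \eqref{eq:relaxation}. Suppose that $\Lup(\lambda^j,\beta_j)\le\Lup<+\infty$ for all $j$, and put
\[
\Lambda:=\max_{\lambda\in B}\|\lambda\|^2,\qquad
\Llo:=\Flo-\frac{\Lambda}{\beta_0},\qquad
\delta_L:=\Lup-\Llo .
\]
Then Algorithm~\ref{alg} produces an $\epsilon$-stationary point for \eqref{eq:problem} within
\begin{equation}\label{eq:R}
R:=\left\lceil\log_c\frac{4\delta_L}{\beta_0\epsilon^2}\right\rceil
\end{equation}
outer iterations, and the total number of inner iterations is at most
\begin{equation}\label{eq:total}
\left\lceil\frac{2c\tau^2\beta_0|\K|\delta_L}{(c-1)\eta}\cdot\frac{c^R-1}{\epsilon^2}\right\rceil+R
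=\mathcal{O}(\epsilon^{-4}).
\end{equation}
\end{theorem}

Section~\ref{sec:proof-outer} gives the proof. The same proofs apply if each inner loop is stopped when the computable residuals in \eqref{eq:residuals} below all have norm at most $\epsilon$. We also note that the original statement of Theorem~\ref{thm:inner} writes $\beta>0$. Algorithm~\ref{alg} always has $\beta>1$, and both the original proof and ours use this fact to bound the primal residual.

\section{Conclusion}\label{sec:conclusion}

We have derived the iteration complexity of the two-level ADMM, with its original constants, from the sum-of-squares identity \eqref{eq:sos}. The identity also explains the parameters and the rate. The condition $\tau>1$ makes the weight of the last square positive. The first square guarantees $\epsilon$-feasibility once $\beta$ is of order $\epsilon^{-2}$, and an inner loop takes $\mathcal{O}(\beta\epsilon^{-2})$ iterations, which gives the exponent four.

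\clearpage
\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:inner}}\label{sec:proof-inner}

\begin{proof}
The argument has three steps.
\begin{enumerate}
\item \emph{The identity.}
By \eqref{eq:z}, \eqref{eq:y}, and the choice of $y^0$, we have $y^t=-\lambda-\beta z^t$ for all $t\ge0$. Accordingly, define $\Phi(x,z):=L_\rho(x,z,-\lambda-\beta z)-\Llo(\lambda,\beta)$. Write $r=r(x)$. Since $\|z\|^2-2\langle z,r+z\rangle=\|r\|^2-\|r+z\|^2$,
\begin{align}
\Phi(x,z)
&=F(x)-\Flo+\frac{\|\lambda\|^2}{\beta}-\langle\lambda,r\rangle+\frac\beta2\|r\|^2+\frac{\rho-\beta}{2}\|r+z\|^2\notag\\
&=\big(F(x)-\Flo\big)+\frac\beta4\|r\|^2+\frac1\beta\Big\|\lambda-\frac\beta2r\Big\|^2+\frac{\rho-\beta}{2}\|r+z\|^2 .\label{eq:sos}
\end{align}
For $x\in X$ all four terms are nonnegative, and only the last depends on $z$. Put $\Phi^t:=\Phi(x^t,z^t)$, so that $\Phi^0=\Lup(\lambda,\beta)-\Llo(\lambda,\beta)$.

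\item \emph{One iteration.}
Let $a:=u^{t+1}-u^t$ and $b:=z^t-z^{t+1}$. The sum of the conditions \eqref{eq:descent} is $\Phi(x^{t+1},z^t)\le\Phi^t-\gamma\beta\|a\|^2$. Since $y^{t+1}-y^t=\beta b$, the update \eqref{eq:y} gives
\[
r^{t+1}+z^{t+1}=b/\tau,\qquad\text{and so}\qquad r^{t+1}+z^t=(1+\tau)\,b/\tau .
\]
Replacing $z^t$ by $z^{t+1}$ therefore divides the last term of \eqref{eq:sos} by $(1+\tau)^2$. This lowers it by $\frac{\rho-\beta}{2}\big(1+\frac2\tau\big)\|b\|^2=\beta\big(\frac{\tau+1}{2}-\frac1\tau\big)\|b\|^2$. Hence
\begin{equation}\label{eq:key}
\frac\beta4\|r^{t+1}\|^2\ \le\ \Phi^{t+1}\ \le\ \Phi^t-\eta\beta\big(\|a\|^2+\|b\|^2\big).
\end{equation}

\item \emph{Counting.}
Substituting $y^t=y^{t+1}-\rho(r^{t+1}+z^{t+1})$ in \eqref{eq:stationary}, we obtain the residuals required by Definition~\ref{def:inner}:
\begin{equation}\label{eq:residuals}
\begin{gathered}
-\rho\sum_{k\in\K}(a_k+b_k)\in D_0(x^{t+1},y^{t+1}),\\
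(0,\rho b_k)\in D_k(x^{t+1},y^{t+1}),\qquad r_k^{t+1}+z_k^{t+1}=b_k/\tau .
\end{gathered}
\end{equation}
By the Cauchy--Schwarz inequality and $1/\tau<1<\rho$, each has squared norm at most $2\rho^2|\K|(\|a\|^2+\|b\|^2)$. So, by \eqref{eq:key}, an iteration in which some residual has norm above $\epsilon$ lowers $\Phi$ by more than $\eta\beta\epsilon^2/(2\rho^2|\K|)$. If the first $T$ iterations were all of this kind, \eqref{eq:T} would give $\Phi^T<0$, which is impossible.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:proof-outer}

\begin{proof}
Every inner loop starts with $\Phi^0\le\delta_L$, because $\|\lambda^j\|^2/\beta_j\le\Lambda/\beta_0$. By \eqref{eq:key} and \eqref{eq:R}, the output $(x,z)$ of loop $R$ satisfies
\[
\|r(x)\|^2\le\frac{4\delta_L}{\beta_0c^R}\le\epsilon^2 .
\]
The stopping rule supplies the other conditions of Definition~\ref{def:outer}, so $x$ is $\epsilon$-stationary for \eqref{eq:problem}.

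By Theorem~\ref{thm:inner} with $\beta=\beta_0c^j$ and $\rho=\tau\beta$, loop $j$ takes at most $1+2\tau^2\beta_0|\K|\delta_L\,c^j/(\eta\epsilon^2)$ iterations. Summing over $j=1,\dots,R$ gives the bound in \eqref{eq:total}. That bound is $\mathcal{O}(\epsilon^{-4})$ because $c^R\le c\max\{1,4\delta_L/(\beta_0\epsilon^2)\}$.
\end{proof}

\end{document}
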